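\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Nstar}{N_\epsilon^\star}
\newcommand{\Bstar}{B_\epsilon^\star}
\newcommand{\Ntot}{N_{\mathrm{tot}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\begin{document}
\title{Tight Particle-Budget Scaling for Multiuser Counting with a Bounded Delay Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many particles $K$ transmitters must release for a receiver to recover the exact sum of their independent equiprobable bits, when particles are randomly delayed and may be lost. Zhang and Akan determined the polynomial growth of this budget and left open a logarithmic gap and the leading constants. We close the gap. If the delay density is bounded, the duration $T$ is at least a fixed $T_0$, and the error target $\epsilon$ is bounded away from one, then the minimum budget has order $K^2\ln(G/\epsilon)/G$. Here $G$ is the smallest of $K$, $\lfloor T/T_0\rfloor$, and the number $M$ of counting intervals, with $M=\infty$ when all arrival times are observed. We also find the leading constants in three regimes, for every delay distribution in the model. In particular, if $M\to\infty$, $M=o(K)$, and $T/M\to\infty$, the minimum budget is asymptotic to $4(1-p)K^2\ln(M/\epsilon)/(pM)$, where $p$ is the probability of eventual arrival. The other two regimes are a single counting interval at fixed $T$ and $\epsilon$, and $M\ge K$ with $T/K\to\infty$.
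\end{abstract}

\section{Introduction}

A receiver in a sensing network often needs only the number of devices that have made a positive observation. In a molecular network, the devices report by releasing identical particles, which arrive after random delays or not at all~\cite{yilmaz}. The particles of each device then act as noise for the other devices. We ask how many particles are needed to obtain the count exactly.

Zhang and Akan~\cite{za} formulated this problem, and theirs is the closest earlier work. They showed that the budget is quadratic in the network size $K$ if the number $M$ of counting intervals is bounded. Under a comparison condition on the delays, the same holds at a fixed duration $T$ even when all arrival times are observed. Let $G$ be the smallest of $K$, $M$, and the normalized duration. At a fixed error target, their three-resource theorem~\cite[Thm.~3]{za} places the minimum budget between constant multiples of
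\begin{equation}
\max\left\{\frac{K^2}{G},\,K\ln K\right\}
\qquad\text{and}\qquad
\frac{K^2(1+\ln G)}{G}.
\label{eq:old}
\end{equation}
The upper bound comes from their groupwise on--off keying (OOK) counting scheme, called GOC. They list the logarithmic gap and the leading constants as open problems. We know of no later progress on either.

Logarithmic factors are familiar when each input is read through its own noisy channel~\cite{pst,rs,frpu}, and sharp constants are known for counting from adaptive noisy queries~\cite{glx}. Those results do not apply directly here. The transmitters share one observation, the noise is created by their own releases, and each may spread its particles over many intervals. The first lower bound in~\eqref{eq:old} hides only a constant number of bits from the receiver. To obtain the logarithm, one must show that many transmitters each have a small chance of being unreadable, and that no release rule can make these events largely coincide.

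We use the conditional binomial representation and an averaging identity from~\cite{za}. Masking a report with statistical copies of it is an idea from privacy amplification by shuffling~\cite{fmt}, also used in~\cite{za}. Bounding the second moment of an average of likelihood ratios is a standard method in detection theory~\cite{is,abdl}. Our results are the following.
\begin{enumerate}
\item \textbf{Leading constants with interval counts.}
For one counting interval, we find the limit of the minimum budget divided by $K^2$ at every fixed duration and error target (Theorem~\ref{thm:one}). We also find the leading constant when $M\to\infty$, $M=o(K)$, and $T/M\to\infty$ (Theorem~\ref{thm:many}).

\item \textbf{An error bound with all arrival times.}
We prove a nonasymptotic lower bound on the counting error that depends on the channel only through the arrival probability and the mass of an envelope of the arrival laws (Theorem~\ref{thm:envelope}). It applies to every bounded delay density. This assumption is weaker than the comparison condition of~\cite{za}.

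\item \textbf{Matching resource tradeoffs.}
For a bounded density and a duration bounded below, the minimum budget is $\Theta(K^2\ln(G/\epsilon)/G)$, uniformly over error targets $\epsilon$ bounded away from one (Theorem~\ref{thm:main}). This closes the gap in~\eqref{eq:old} for both observation models and both cost criteria. For $M\ge K$ and $T/K\to\infty$ we again find the leading constant (Theorem~\ref{thm:floor}).
\end{enumerate}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:counts}, \ref{sec:full}, and~\ref{sec:tradeoff} prove the three groups of results. Section~\ref{sec:numerical} compares the one-interval constant with published numerical values.

\section{Releases, costs, and observations}
\label{sec:model}

\subsection{Release rules and costs}

We use the model of~\cite{za}. Transmitter $i\in\{1,\ldots,K\}$ holds a bit $W_i$, and the bits are independent and equiprobable. On input $w$, it releases $N_i(w)$ particles at times in $[0,T]$. The number and the times may be random, independently across transmitters. A scheme has \emph{budget} $\Ntot$ if there are deterministic caps on the transmitters' release numbers, valid for both inputs, whose sum is at most $\Ntot$. Its \emph{expected cost} is $B=\E\sum_iN_i(W_i)$.

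In the lower bounds, we draw the release sequences for both inputs in advance, independently of the bits. The variables $n_i=\max\{N_i(0),N_i(1)\}$ are then independent, and
\begin{equation}
\E\sum_in_i\le\Ntot,\qquad
\E\sum_in_i\le\E\sum_i[N_i(0)+N_i(1)]=2B.
\label{eq:costs}
\end{equation}

\subsection{Arrivals and observations}

Particles propagate independently of each other and of all inputs and release choices. Each arrives within time $t$ of its release with probability $F(t)$. The function $F$ is fixed, vanishes for $t\le0$, is positive for $t>0$, and satisfies
\[
p=\lim_{t\to\infty}F(t)\in(0,1).
\]
We say that the delay density is \emph{bounded} if $F(t)=\int_0^tf(s)\,ds$ with $f\le f_{\max}<\infty$. This is assumed only where stated.

The receiver sees either the numbers of arrivals in $M$ predetermined intervals partitioning $(0,T]$, or all unlabelled arrival times in $(0,T]$. We write $M=\infty$ in the second case. It estimates $U=\sum_iW_i$ with error probability $\Pe$. Let $\Nstar=\Nstar(K,T,M)$ and $\Bstar=\Bstar(K,T,M)$ be the infima of the budget and of the expected cost over all release rules, interval boundaries, and decoders with $\Pe\le\epsilon$. Clearly $\Bstar\le\Nstar$.

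Throughout, $\epsilon_0\in(0,1)$ is fixed, limits are taken as $K\to\infty$, and $a\sim b$ means $a/b\to1$.

\subsection{Two bounds on the counting error}

The \emph{overlap} of two probability laws is $\ov(P,P')=\int\min\{dP,dP'\}$, which is one minus their total variation distance. The overlap of two product laws is at least the product of the overlaps of their factors.

\begin{lemma}[Shift bound]
\label{lem:shift}
For any observation $\cO$, the error probability is at least the overlap of the laws of $(\cO,U)$ and $(\cO,U+1)$.
\end{lemma}
\begin{IEEEproof}
Let $\pi$ be the posterior of $U$, viewed as a sequence on $\mathbb Z$. It rises from zero to its maximum and returns to zero, so $\sum_u|\pi(u+1)-\pi(u)|\ge2\max_u\pi(u)$. Hence $\sum_u\min\{\pi(u),\pi(u+1)\}\le1-\max_u\pi(u)$. Average over $\cO$.
\end{IEEEproof}

\begin{lemma}[Independent erasures]
\label{lem:erasure}
Let $\epsilon=\epsilon_K\le\epsilon_0$. Suppose that, given some side information, the unrevealed bits are independent and equiprobable and are observed through independent channels $w\mapsto P_i^w$. Suppose also that $\Omega=\sum_i\ov(P_i^0,P_i^1)$ is at least $\Omega_K$ with probability tending to one, where $\Omega_K/\epsilon_K\to\infty$. Then $\Pe>\epsilon_K$ for all large $K$.
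\end{lemma}
\begin{IEEEproof}
Write $P_i^0$ and $P_i^1$ as mixtures with a common component of weight $\ov(P_i^0,P_i^1)$. Reveal which channels used their common component, together with the bits of all other channels. The remaining $Z$ bits are still independent and equiprobable. If $Z\ge1$, their sum is guessed with probability at most $\min\{1/2,Z^{-1/2}\}$.

Now $Z$ is a sum of independent indicators with mean $\Omega$, so $\Pr\{Z=0\}\le e^{-\Omega}$ and $\Pr\{Z<\Omega/2\}\le4/\Omega$. Therefore
\[
\Pe\ge(1-o(1))\max\left\{\frac{1-e^{-\Omega_K}}2,\ 1-\frac4{\Omega_K}-\sqrt{\frac2{\Omega_K}}\right\}.
\]
Along a subsequence with $\epsilon_K\to0$, the first term gives $\Pe/\epsilon_K\to\infty$. Along one with $\epsilon_K$ bounded below, the second gives $\Pe\to1$.
\end{IEEEproof}

\section{Leading constants with interval counts}
\label{sec:counts}

In this section $M=o(K)$. We first find a positive fraction of transmitters whose signals are weak relative to the other particles in the same intervals.

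\subsection{A conditional description and a set of weak transmitters}
\label{sec:weak}

Fix a constant $q\in(0,1)$ with $q\ge F(T)$. Following~\cite[Sec.~III]{za}, give each potential particle an independent survival indicator of mean $q$. Give it also an independent virtual delay, which has law $dF/q$ on $(0,T]$ and is infinite otherwise. A released particle is recorded if it survives and its virtual arrival time is at most $T$. This reproduces the channel.

Reveal both release sequences of every transmitter and all virtual delays. Let $a_{ij}(w)$ be the number of virtual arrivals in interval $j$ from transmitter $i$ on input $w$. Given the bits, the counts are independent, with
\begin{equation}
Y_j\sim\Bin\Big(\sum_ia_{ij}(W_i),\,q\Big).
\label{eq:condbin}
\end{equation}
Write $a_{ij}(W_i)=\min_wa_{ij}(w)+d_{ij}\xi_{ij}$, where $d_{ij}=|a_{ij}(1)-a_{ij}(0)|$ and $\xi_{ij}$ is $W_i$ or $1-W_i$. Then $d_{ij}\le n_i$ and $\sum_jd_{ij}\le2n_i$.

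A few transmitters may dominate an interval, so we truncate. Let $R=\lceil\sqrt{K/M}\rceil$, which tends to infinity. Let $u_j$ be the $R$th largest of $d_{1j},\ldots,d_{Kj}$, and put
\[
\bar d_{ij}=\min\{d_{ij},u_j\},\qquad \sigma_j=\sum_i\bar d_{ij}.
\]
Since $\sigma_j\ge Ru_j$,
\begin{equation}
\bar d_{ij}\le\sigma_j/R,\qquad \sum_i\bar d_{ij}^{\,2}\le\sigma_j^2/R.
\label{eq:small}
\end{equation}
Call $i$ \emph{untruncated} if $\bar d_{ij}=d_{ij}$ for all $j$. All but at most $RM=o(K)$ transmitters are untruncated. An interval with $\sigma_j=0$ does not depend on their bits, and we omit such intervals from sums.

\begin{lemma}[Weak transmitters]
\label{lem:weak}
Fix $\delta\in(0,1)$ and suppose $\E\sum_in_i\le J$, where $J>0$. With probability tending to one, the revealed information determines a set $\cI$ of at least $\delta K/8$ untruncated transmitters such that, for $i\in\cI$,
\begin{equation}
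n_i\le\frac{4J}K,\qquad
e_i:=\sum_j\frac{d_{ij}^2}{\sigma_j}\le(1+\delta)^2\frac{JM}{K^2}.
\label{eq:weak}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $b_i=\min\{4,Kn_i/J\}$ and $s_i=(K/M)\sum_j\bar d_{ij}/\sigma_j$. The average of the $s_i$ is at most one. The $b_i$ are independent and bounded, and their average has mean at most one. By Chebyshev's inequality, this average is at most $1+\delta$ with probability tending to one.

On that event, the numbers $x_i=(b_i+s_i)/2$ have average at most $1+\delta/2$. At least $\delta K/4$ of them are therefore at most $1+\delta$. For these indices $b_i<4$, so $b_i=Kn_i/J$. Remove the $o(K)$ truncated indices. For the rest, $d_{ij}\le n_i$ gives
\[
e_i\le\frac{JM}{K^2}\,b_is_i\le\frac{JM}{K^2}\,x_i^2 ,
\]
which proves~\eqref{eq:weak}.
\end{IEEEproof}

\subsection{One counting interval}

Let $Q$ be the standard normal tail function.

\begin{theorem}[The constant for one interval]
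\label{thm:one}
For fixed $T>0$ and $\epsilon\in(0,1)$,
\begin{equation}
\Nstar(K,T,1)\sim2\Bstar(K,T,1)\sim
\frac{2(1-F(T))}{F(T)}\,[Q^{-1}(\epsilon/2)]^2K^2 .
\label{eq:one}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $q=F(T)$ and put $z(c)=\sqrt{qc/[2(1-q)]}$. We show that a budget of $cK^2$, or an expected cost of $cK^2/2$, has optimal limiting error $2Q(z(c))$. This function is continuous and strictly decreasing in $c$, so~\eqref{eq:one} follows.

For achievability, let transmitter $i$ release $NW_i$ particles at time zero, with $N=\lfloor cK\rfloor$, and let the receiver round $Y_1/(Nq)$. Since $U/K\to1/2$ in probability, the central limit theorem gives $\Pe\to2Q(z(c))$.

For the converse, \eqref{eq:costs} lets us apply Lemma~\ref{lem:weak} with $J=cK^2$. Condition on the revealed information and drop the index $j$. Take $i\in\cI$ with $d_i>0$, so that $\sigma\ge R$. Given the other bits, the two possible laws of $Y$ are $\Bin(t,q)$ and $\Bin(t+d_i,q)$, where $t\ge\sum_{k\ne i}\bar d_k\xi_k$. By~\eqref{eq:small} and Chebyshev's inequality, $t\ge(1/2-o(1))\sigma$ with probability $1-o(1)$, uniformly in $i$. In that case $t\to\infty$ and $d_i^2/t\le2(1+\delta)^2c+o(1)$.

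The two binomial laws have a monotone likelihood ratio, so their total variation distance is the largest difference between their distribution functions. By the Berry--Esseen theorem, it equals
\[
1-2Q\left(\frac{qd_i}{2\sqrt{tq(1-q)}}\right)+o(1)
\le1-2Q\big((1+\delta)z(c)\big)+o(1).
\]
If $d_i=0$, the distance is zero.

Now choose $i$ uniformly from $\cI$, force $W_i=w$, and let $P^w$ be the resulting law of $(Y,U+1-w)$. Given $i$ and the other bits, the second coordinate does not depend on $w$. By convexity, the preceding upper bound therefore applies to the distance between $P^0$ and $P^1$.

Forcing a bit changes the law of the bits by the density $(2/|\cI|)\sum_{i\in\cI}\one\{W_i=w\}$, whose variance is $1/|\cI|\to0$. Hence $P^0$ and $P^1$ are within $o(1)$ in total variation of the true laws of $(Y,U+1)$ and $(Y,U)$. Lemma~\ref{lem:shift} gives $\liminf\Pe\ge2Q((1+\delta)z(c))$. Let $\delta\to0$.
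\end{IEEEproof}

\subsection{Many intervals or a small error target}

We need the overlap of two products of adjacent binomial laws. The proof uses the classical tilting argument for binary tests~\cite{sgb}.

\begin{lemma}[Products of adjacent binomial laws]
\label{lem:product}
Let $P^0,P^1$ be finite product laws whose $z$th factors are $\Bin(\rho_z,p)$ and $\Bin(\rho_z+1,p)$, in either order. Suppose all $\rho_z\ge\rho\ge1$, and put $E=\sum_z1/\rho_z$. There is a constant $C_p$, depending only on $p$, such that
\[
-\ln\ov(P^0,P^1)\le\frac{pE}{8(1-p)}+C_p\Big(\frac E{\sqrt\rho}+\sqrt E\Big).
\]
\end{lemma}
\begin{IEEEproof}
For $Y\sim\Bin(\rho_z+1,p)$, the likelihood ratio of the two factors is $X=(\rho_z+1-Y)/[(\rho_z+1)(1-p)]$. It has mean one, variance $p/[(\rho_z+1)(1-p)]$, and third absolute central moment $O(\rho_z^{-3/2})$. It lies in $[0,1/(1-p)]$, and uniformly on this interval
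\[
\sqrt x=1+\tfrac12(x-1)-\tfrac18(x-1)^2+O(|x-1|^3),
\]
\[
\sqrt x\ln x=x-1+O(|x-1|^3),\qquad \sqrt x\ln^2x=O((x-1)^2).
\]
Thus $\beta_z=\E\sqrt X$ is at least $\sqrt{1-p}$ and satisfies $-\ln\beta_z\le p/[8(1-p)\rho_z]+O(\rho_z^{-3/2})$. Under the law tilted by $\sqrt X/\beta_z$, the variable $\ln X$ has mean $O(\rho_z^{-3/2})$ and second moment $O(1/\rho_z)$.

Let $\widetilde\E$ denote expectation under the product of the tilted laws, and let $V=\ln(dP^0/dP^1)$. Then $\widetilde\E|V|=O(E/\sqrt\rho+\sqrt E)$. The claim follows from Jensen's inequality and the identity $\ov(P^0,P^1)=(\prod_z\beta_z)\,\widetilde\E e^{-|V|/2}$.
\end{IEEEproof}

\begin{theorem}[The constant for many intervals or small error]
\label{thm:many}
Let $T$, $M$, and $\epsilon\le\epsilon_0$ depend on $K$, with $M=o(K)$ and $L=\ln(M/\epsilon)\to\infty$. Put
\[
\Xi=\frac{1-p}{p}\cdot\frac{K^2L}{M}.
\]
\begin{enumerate}
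\item[(a)] For every choice of $T$, $\Nstar\ge(4-o(1))\Xi$ and $\Bstar\ge(2-o(1))\Xi$.
\item[(b)] If $T/M\to\infty$ and $M\to\infty$, then $\Nstar\sim4\Xi$.
\item[(c)] If $T/M\to\infty$ and $ML=o(K)$, then $\Nstar\sim4\Xi$ and $\Bstar\sim2\Xi$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of part (a)]
Fix $\delta\in(0,1/3)$. By~\eqref{eq:costs}, it suffices to show that $\E\sum_in_i\le J:=4(1-3\delta)\Xi$ forces $\Pe>\epsilon$ for large $K$. Use Subsection~\ref{sec:weak} with $q=p$, and condition on information for which the set $\cI$ exists. Since $(1+\delta)^2(1-3\delta)\le1-\delta$, every $i\in\cI$ satisfies
\begin{equation}
e_i\le\frac{4(1-\delta)(1-p)}pL,\qquad n_i=O(KL/M)=O(R^2L).
\label{eq:weak2}
\end{equation}
All estimates below are uniform over this information.

\emph{1) Dividing the background.}
Choose a uniformly random set $\cA\subset\cI$ of size $\ell=\lceil M/L\rceil$. Reveal $\cA$ and all bits outside it. Put
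\[
H_j=\sum_{i\in\cA}d_{ij},\qquad
S_j=\sum_{k\notin\cA}\bar d_{kj}\xi_{kj},\qquad
\gamma=R^{-1/4}+L^{-1/2}\to0.
\]
In~\eqref{eq:condbin}, $H_j$ trials are switched on or off by the hidden bits, and at least $S_j$ further trials are always present. Call interval $j$ \emph{regular} if $H_j\le\gamma\sigma_j$ and $S_j\ge(1/2-\gamma)\sigma_j$. For a regular interval with $H_j>0$, set
\begin{equation}
\rho_j=\lfloor S_j/H_j\rfloor
\ge(1/2-2\gamma)\frac{\sigma_j}{H_j}
\ge\frac{1/2-2\gamma}{\gamma}.
\label{eq:rho}
\end{equation}
For all other intervals set $\rho_j=0$. These numbers do not depend on the hidden bits.

Attach to each switched trial in interval $j$ its own $\rho_j$ always-present trials. Reveal the number of successes in each resulting block, and among the unused trials of each interval. This determines all the counts $Y_j$. The hidden bits are now observed through independent channels $P_i^w$. Channel $i$ has, for each $j$, exactly $d_{ij}$ factors that compare $\Bin(\rho_j,p)$ with $\Bin(\rho_j+1,p)$.

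For $i\in\cA$, define
\[
X_i=\sum_j\frac{d_{ij}(H_j-d_{ij})}{\sigma_j},\qquad
Z_i=\sum_{j\text{ irregular}}d_{ij}.
\]
By~\eqref{eq:rho}, the sum of $1/\rho_j$ over the regular factors of channel $i$ is at most $(2+o(1))(e_i+X_i)$, and these $\rho_j$ tend to infinity uniformly. Each irregular factor has overlap $1-p$. Lemma~\ref{lem:product} gives
\begin{equation}
-\ln\ov(P_i^0,P_i^1)\le
\frac{(1+o(1))\,p\,(e_i+X_i)}{4(1-p)}+O\big(\sqrt{e_i+X_i}+Z_i\big).
\label{eq:ovi}
\end{equation}

\emph{2) Bounding the losses.}
Since $\sum_{k\in\cI}d_{kj}\le\sigma_j$ and $\ell-1\le M/L$, \eqref{eq:weak2} gives
\[
\E[X_i\mid i\in\cA]\le\frac{\ell-1}{|\cI|-1}\,2n_i=O(1).
\]
If $H_j>\gamma\sigma_j$, then~\eqref{eq:small} gives $H_j-d_{ij}\ge\gamma\sigma_j/2$ for large $K$. Such intervals contribute at most $2X_i/\gamma\le2X_i\sqrt L$ to $Z_i$.

If $H_j\le\gamma\sigma_j$, then $\E[S_j\mid\cA]\ge(1-\gamma)\sigma_j/2$. By Hoeffding's inequality and~\eqref{eq:small}, the interval is irregular with conditional probability at most $e^{-\gamma^2R/2}\le e^{-\sqrt R/2}$. These intervals contribute at most $2n_ie^{-\sqrt R/2}=o(L)$ to the expectation of $Z_i$.

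The average of $X_i+Z_i$ over $\cA$ therefore has expectation $o(L)$. By Markov's inequality, there is a sequence $\eta_K\to0$ such that, with probability tending to one, $X_i+Z_i\le\eta_KL$ for at least half of $\cA$.

\emph{3) Counting erasures.}
For these transmitters, \eqref{eq:weak2} and~\eqref{eq:ovi} give $\ov(P_i^0,P_i^1)\ge e^{-(1-\delta/2)L}$ when $K$ is large. Hence
\[
\sum_{i\in\cA}\ov(P_i^0,P_i^1)\ge\frac M{2L}\,e^{-(1-\delta/2)L}
=\epsilon\,\frac{e^{\delta L/2}}{2L}.
\]
Lemma~\ref{lem:erasure} now gives $\Pe>\epsilon$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of parts (b) and (c)]
Use intervals of width $\Delta=T/M\to\infty$, and put $h_r=F((r+1)\Delta)-F(r\Delta)$. Then $h_0\to p$ and $\sum_{r\ge1}h_r=p-h_0\to0$. Divide the transmitters into groups, and let $U_g$ be the input sum of group $g$.

Both schemes below use the decision-feedback principle of GOC~\cite{za}. Group $g$ has a statistic whose mean, given the bits, is $AU_g$ plus a known function of $U_1,\ldots,U_{g-1}$. The receiver subtracts this function evaluated at its earlier estimates, divides by $A$, and rounds. By induction, all estimates are correct if every statistic is less than $A/2$ from its mean. Given the bits, each statistic is a sum of independent variables in $[-1,1]$. If its variance is at most $V$, Bernstein's inequality bounds the probability of a deviation of at least $A/2$ by
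\begin{equation}
2\exp\left[-\frac{A^2}{8V+8A/3}\right].
\label{eq:bernstein}
\end{equation}
Fix $\delta>0$ and take $N=\lceil4(1+2\delta)\Xi/K\rceil$.

For (b), use position modulation with $\lfloor M/2\rfloor$ groups, each of size at most $k=(2+o(1))K/M$. A member of group $g$ releases $N$ particles at the start of interval $2g-1$ for bit $0$, and at the start of interval $2g$ for bit $1$. The statistic is $Y_{2g}-Y_{2g-1}$, for which $A=N(2h_0-h_1)=(2+o(1))Np$. Each particle of the group contributes variance $p(1-p)+o(1)$. Earlier groups contribute at most $2Nk(p-h_0)$ in total. We may thus take $V=(1+o(1))Nkp(1-p)$.

Since $k\to\infty$, the exponent in~\eqref{eq:bernstein} has magnitude
\[
(1+o(1))\frac{NpM}{4(1-p)K}=(1+2\delta+o(1))L.
\]
A union bound over the groups gives $\Pe\le\epsilon$ for large $K$, with budget $KN$.

For (c), use GOC with $M$ groups of size at most $k=\lceil K/M\rceil$. Member $i$ of group $g$ releases $NW_i$ particles at the start of interval $g$. The statistic is $Y_g$, with $A=Nh_0$. Since $L=o(k)$, Hoeffding's inequality shows that all $U_g\le(1+\delta)k/2$, except with probability $Me^{-\delta^2k/2}=o(\epsilon)$. For such inputs, we may take $V=(1+\delta+o(1))Nkp(1-p)/2$. The exponent then has magnitude $(1+o(1))L(1+2\delta)/(1+\delta)$, and again $\Pe\le\epsilon$ for large $K$. The budget is $KN$ and the expected cost is $KN/2$.

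In both cases, let $\delta\to0$ and use part (a).
\end{IEEEproof}

For fixed $\epsilon$ and $M\to\infty$, the lower bounds in part (a) do not depend on $\epsilon$ to first order. Below them by any fixed factor, the error probability therefore tends to one.

\section{Error bounds with all arrival times}
\label{sec:full}

When exact arrival times are observed, revealing the virtual delays would identify the particles. We therefore use a different argument. We transfer an arrival from one transmitter's particle to a lost particle of another transmitter, which leaves the observation unchanged.

\subsection{Envelopes of the arrival laws}
\label{sec:envelope}

An observation model has an \emph{envelope of mass $\Lambda$} if there are a measure space $(\cS,\nu)$ with $\nu(\cS)\le\Lambda$, and probability densities $0\le g_\tau\le1$ on it, with the following property. The observation can be generated as a function of a multiset of marks in $\cS$, where a particle released at $\tau$ independently produces no mark with probability $1-p$, and otherwise a mark with density $g_\tau$. The total mass of a measure dominating a family of laws is also the quantity behind Shtarkov's sum in universal coding~\cite{shtarkov}.

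Interval counts have an envelope of mass $M+1$. Take counting measure on the $M$ intervals and on one extra mark that stands for arrival after $T$.

If the delay density is bounded, both observation models have an envelope of mass $1+Tf_{\max}/p$. Let $\nu$ be $f_{\max}/p$ times Lebesgue measure on $(0,T]$, plus a unit atom for late arrival. Set $g_\tau(t)=f(t-\tau)/f_{\max}$ on $(0,T]$, and $g_\tau=1-F(T-\tau)/p$ at the atom.

The comparison condition of~\cite[Sec.~IV-A]{za} implies a bounded density. Viewing $F$ as a measure, it provides $\alpha_0,\tau_0>0$ such that $F(I+h)\ge\alpha_0F(I)$ for bounded Borel sets $I\subset(0,\infty)$ and $0\le h\le\tau_0$. Integrating over $h$ gives $\alpha_0\tau_0F(I)\le p|I|$. The converse fails, for example for uniform delays.

\subsection{Transferring one arrival}

Consider a finite set of background particles $x$, with mark densities $g_x$ and outcomes $\omega_x\in\cS\cup\{\varnothing\}$. Consider also test particles $i$, with densities $g_i$ and outcomes $\zeta_i$. All outcomes are independent. Integrals below are with respect to $\nu$. Put
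\[
\lambda=\sum_xg_x,\qquad \mu=\sum_ig_i,\qquad
\tilde g_i=\frac{g_i}{1+\lambda},\qquad
s_i=\int\tilde g_i\le1,\qquad m_i=1-ps_i\ge1-p.
\]
With the convention $\tilde g_i(\varnothing)=0$, define nonnegative weights $\phi_i^\pm$ by
\begin{align}
m_i\phi_i^+&=
\begin{cases}
1,&\zeta_i=\varnothing,\\[1mm]
\displaystyle\sum_x\frac{g_x(\zeta_i)\one\{\omega_x=\varnothing\}}{(1-p)(1+\lambda(\zeta_i))},&\zeta_i\ne\varnothing,
\end{cases}
\label{eq:phiplus}\\
m_i\phi_i^-&=1-p+\sum_x\tilde g_i(\omega_x).
\label{eq:phiminus}
\end{align}
Write $[\omega]$ for the multiset of background marks, $[\zeta_i]$ for the mark of particle $i$ if there is one, and $\kappa=p/(1-p)^3$.

\begin{lemma}[Single-arrival transfer]
\label{lem:transfer}
Both weights have mean one. For every bounded measurable function $\Phi$ of multisets,
\begin{equation}
\E\big[\phi_i^+\,\Phi([\omega]+[\zeta_i])\big]=\E\big[\phi_i^-\,\Phi([\omega])\big].
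\label{eq:transfer}
\end{equation}
If each $\phi_i$ is chosen to be either $\phi_i^+$ or $\phi_i^-$, then
\begin{equation}
\Var\phi_i\le\kappa s_i,\qquad
\sum_{i\ne j}\big[\Cov(\phi_i,\phi_j)\big]_+\le\kappa\int\frac{\mu^2}{1+\lambda}.
\label{eq:cov}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Multiply both sides of~\eqref{eq:transfer} by $m_i$. The case $\zeta_i=\varnothing$ on the left and the constant term on the right both give $(1-p)\E\Phi([\omega])$. On each side, the summand indexed by $x$ gives
\[
p\int\tilde g_i(y)g_x(y)\,\E\Phi([\omega_{-x}]+[y])\,\nu(dy).
\]
This proves~\eqref{eq:transfer}. The means equal one because $1-p+p\int\tilde g_i\lambda=m_i$.

Since $\lambda\tilde g_i\le1$, we have $\Var(m_i\phi_i^-)\le p\int\lambda\tilde g_i^2\le ps_i$. Since $\sum_xg_x^2\le\lambda$,
\[
\E(m_i\phi_i^+)^2
=1-p+p\int g_i\,\frac{\lambda^2+\frac p{1-p}\sum_xg_x^2}{(1+\lambda)^2}
\le m_i+\frac{p^2s_i}{1-p}.
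\]
Subtracting $m_i^2$ and using $m_i-m_i^2\le ps_i$ gives $\Var(m_i\phi_i^+)\le ps_i/(1-p)$. Division by $m_i^2\ge(1-p)^2$ proves the variance bound.

For $i\ne j$, the weights are independent given $\omega$. With $c_{ix}=\int\tilde g_ig_x$, we have
\[
\E[m_i\phi_i^+\mid\omega]=1-p+\frac p{1-p}\sum_xc_{ix}\one\{\omega_x=\varnothing\}.
\]
Independence of the $\omega_x$ now gives
\begin{align*}
\Cov(m_i\phi_i^+,m_j\phi_j^+)&=\frac{p^3}{1-p}\sum_xc_{ix}c_{jx},\\
\Cov(m_i\phi_i^+,m_j\phi_j^-)&=-p^2\sum_xc_{ix}c_{jx}\le0,\\
\Cov(m_i\phi_i^-,m_j\phi_j^-)&\le p\int\lambda\tilde g_i\tilde g_j.
\end{align*}
By Jensen's inequality for each density $g_x$,
\[
\sum_{i,j}\sum_xc_{ix}c_{jx}
\le\int\lambda\Big(\sum_i\tilde g_i\Big)^2
\le\int\frac{\mu^2}{1+\lambda}.
\]
The second bound in~\eqref{eq:cov} follows from $p+p^3/(1-p)\le p/(1-p)$ and $m_im_j\ge(1-p)^2$.
\end{IEEEproof}

\subsection{Averaging the transfers over transmitters}

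\begin{theorem}[Envelope bound]
\label{thm:envelope}
Suppose the observation model has an envelope of mass $\Lambda$, and let $G_\Lambda=\min\{K,\Lambda\}$. For $B>0$ and $\delta\in(0,1/2)$, put
\begin{equation}
\theta=\frac{128\,p}{\delta(1-p)^3}\cdot\frac{BG_\Lambda}{K^2},
\qquad
v=\frac{32}K+\frac{48(e^\theta-1)}{G_\Lambda}.
\label{eq:theta}
\end{equation}
Every scheme with expected cost at most $B$ satisfies
\begin{equation}
\Pe\ge\Big(1-2\delta-\frac{16}K\Big)\max\left\{1-\sqrt v,\ \frac1{2(1+v)}\right\}.
\label{eq:envelope}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let the receiver see the whole multiset $\cO$ of marks.

\emph{1) Layers and side information.}
Put $n=4B/K$, and call transmitter $i$ \emph{light} if $N_i(0)+N_i(1)\le n$. By~\eqref{eq:costs}, the expected number of light transmitters is at least $K/2$. Assign the potential particles of each light transmitter, for both inputs together, to distinct layers $r\in\{1,\ldots,\lfloor n\rfloor\}$. A layer thus contains at most one particle of each transmitter.

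Independently declare each light transmitter \emph{hidden} or \emph{background}, with equal probabilities. Let $\cA$ be the hidden set. Its size is a sum of $K$ independent indicators with total mean at least $K/4$, so $\Pr\{|\cA|<K/8\}\le16/K$. Reveal all release sequences, the set $\cA$, and all bits outside $\cA$.

In layer $r$, apply the notation of Lemma~\ref{lem:transfer}. The background particles are those actually released by background transmitters. The test particles are the potential particles of hidden transmitters. This defines $\lambda_r$, $\mu_r$, $s_{ir}$, and $\phi_{ir}^\pm$. If $i\in\cA$ has no particle in layer $r$, set $s_{ir}=0$ and $\phi_{ir}^\pm=1$.

\emph{2) The typical background.}
Fix the release sequences, a layer, and a mark. Let $g_k$ be the density, at this mark, of the particle of light transmitter $k$ in this layer. This particle is a test particle with probability $1/2$. Let $\xi_k$ indicate the disjoint event that it is a released background particle, which has probability $1/4$. The sum $\lambda_{-k}=\lambda_r-\xi_kg_k$ is independent of the status and bit of $k$, and $\lambda_r\le1+\lambda_{-k}$. As in the averaging identity of~\cite[Eq.~(9)]{za},
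\[
\E\frac{\mu_r}{1+\lambda_r}
=\frac12\sum_k\E\frac{g_k}{1+\lambda_{-k}}
=2\,\E\sum_k\frac{\xi_kg_k}{1+\lambda_{-k}}\le2.
\]
Since $\mu_r\le\sum_kg_k$, we also have $\E[\mu_r^2/(1+\lambda_r)]\le2\sum_kg_k$. Integrate both bounds and sum over the layers. Using also $s_{ir}\le1$, we obtain
\[
\E\sum_{i\in\cA}\sum_rs_{ir}\le2nG_\Lambda,\qquad
\E\sum_r\int\frac{\mu_r^2}{1+\lambda_r}\le2nK.
\]

With probability at least $1-2\delta-16/K$, both sums are at most $1/\delta$ times these bounds and $|\cA|\ge K/8$. Fix such side information for the rest of the proof. At most $K/16$ hidden transmitters have $\sum_rs_{ir}>32nG_\Lambda/(\delta K)=\theta/\kappa$. Hence there is a set $\cA'\subset\cA$ with
\begin{equation}
|\cA'|\ge\frac K{16},\qquad
\kappa\sum_rs_{ir}\le\theta\quad(i\in\cA'),\qquad
\kappa\sum_r\int\frac{\mu_r^2}{1+\lambda_r}\le\frac{\theta K^2}{16G_\Lambda}.
\label{eq:good}
\end{equation}
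The hidden bits and the particle outcomes remain mutually independent. We draw an outcome for every test particle, whether or not it is released.

\emph{3) Changing one bit without changing the observation.}
For $i\in\cA'$, let $\phi_{ir}^{(w)}=\phi_{ir}^+$ if the particle of $i$ in layer $r$ is released on input $w$, and let $\phi_{ir}^{(w)}=\phi_{ir}^-$ otherwise. Define
\[
\Psi_i^w=2\cdot\one\{W_i=w\}\prod_r\phi_{ir}^{(w)},\qquad
\Psi^w=\frac1{|\cA'|}\sum_{i\in\cA'}\Psi_i^w.
\]
Different layers involve different outcomes, so these are probability densities.

Under $\Psi_i^w$ we have $W_i=w$. The multisets formed in the different layers by the background and transmitter $i$ are independent. By~\eqref{eq:transfer}, their laws do not depend on $w$. All other hidden bits and outcomes are independent of them and keep their original laws. Therefore $(\cO,U+1)$ under $\Psi_i^0$ has the same law as $(\cO,U)$ under $\Psi_i^1$. The same is true for the averages $\Psi^0$ and $\Psi^1$. Call this common law $P_*$.

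\emph{4) The second moment.}
Fix $w$, and put $\gamma_{ij}=\sum_r[\Cov(\phi_{ir}^{(w)},\phi_{jr}^{(w)})]_+$ for $i,j\in\cA'$. By~\eqref{eq:cov}, \eqref{eq:good}, and Cauchy--Schwarz,
\[
0\le\gamma_{ij}\le\theta,\qquad
\sum_{i\ne j}\gamma_{ij}\le\frac{\theta K^2}{16G_\Lambda}.
\]
Independence across layers gives $\E(\Psi_i^w)^2\le2e^\theta$. For $i\ne j$, it gives
\[
\E[\Psi_i^w\Psi_j^w]\le e^{\gamma_{ij}}\le1+\gamma_{ij}\frac{e^\theta-1}{\theta}.
\]
Summing over pairs and using $G_\Lambda\le K$,
\[
\Var\Psi^w\le\frac{32e^\theta}K+\frac{16(e^\theta-1)}{G_\Lambda}\le v.
\]

\emph{5) The counting error.}
Let $P_0$ and $P_1$ be the true conditional laws of $(\cO,U+1)$ and $(\cO,U)$. By data processing, $\chi^2(P_*\Vert P_w)\le v$ for $w=0,1$. Each $P_w$ is thus within $\sqrt v/2$ of $P_*$ in total variation, so $\ov(P_0,P_1)\ge1-\sqrt v$. Cauchy--Schwarz also gives
\[
1\le\ov(P_0,P_1)\int\frac{(dP_*)^2}{\min\{dP_0,dP_1\}}
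\le2(1+v)\ov(P_0,P_1).
\]
Apply Lemma~\ref{lem:shift} and average over the side information.
\end{IEEEproof}

\section{Matching tradeoffs among budget, duration, and counting intervals}
\label{sec:tradeoff}

\subsection{The order of the minimum cost}

We use the following guarantee for GOC~\cite[Sec.~V-B]{za}. With $G\le K$ groups and $G$ intervals of width $\Delta$, the error is at most $\epsilon$ with budget $KN$, where
\begin{equation}
N=\left\lceil\frac{8\lceil K/G\rceil p+4F(\Delta)/3}{F(\Delta)^2}\,\ln\frac{2G}\epsilon\right\rceil.
\label{eq:goc}
\end{equation}
The next theorem shows that this guarantee is optimal up to a constant factor.

\begin{theorem}[Matching three-resource bounds]
\label{thm:main}
Suppose the delay density is bounded, and fix $T_0>0$. There are $c,C>0$ and $K_0$, depending only on $F$, $T_0$, and $\epsilon_0$, such that for all $K\ge K_0$, $T\ge T_0$, $1\le M\le\infty$, and $0<\epsilon\le\epsilon_0$,
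\begin{equation}
c\,\frac{K^2}G\ln\frac G\epsilon
\le\Bstar(K,T,M)\le\Nstar(K,T,M)
\le C\,\frac{K^2}G\ln\frac G\epsilon,
\label{eq:main}
\end{equation}
where $G=\min\{K,M,\lfloor T/T_0\rfloor\}$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, use~\eqref{eq:goc} with $\Delta=T/G\ge T_0$. Subdividing the intervals, or observing all arrival times, cannot increase the optimal error. Finally, $\ln(2G/\epsilon)=O(\ln(G/\epsilon))$ because $G/\epsilon\ge1/\epsilon_0>1$.

For the lower bound, put $C_1=2+2T_0f_{\max}/p$. By Subsection~\ref{sec:envelope}, there is an envelope of mass $\Lambda=C_1\min\{M,\lfloor T/T_0\rfloor\}$. For it, $G\le G_\Lambda\le C_1G$.

Apply Theorem~\ref{thm:envelope} with $\delta=(1-\epsilon_0)/8$ and $K\ge64/(1-\epsilon_0)$. The first factor in~\eqref{eq:envelope} is then at least $a=(1+\epsilon_0)/2$. Thus $\Pe\le\epsilon$ implies both
\[
v\ge v_0:=(1-\epsilon_0/a)^2>0
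\qquad\text{and}\qquad
1+v\ge\frac1{4\epsilon}.
\]
As $v_0\le1$, these give $v\ge v_0(1+v)/2\ge v_0/(8\epsilon)$. For $K\ge512/v_0$, \eqref{eq:theta} then yields $e^\theta-1\ge c_1G/\epsilon$, where $c_1=v_0/768$. By concavity of the logarithm,
\[
\theta\ge\ln(1+c_1G/\epsilon)\ge c_1\ln(1+G/\epsilon).
\]
Substituting the definition of $\theta$ and using $G_\Lambda\le C_1G$ proves~\eqref{eq:main}.
\end{IEEEproof}

\begin{corollary}[Strong converse and near-linear cost]
\label{cor:strong}
Assume a bounded delay density and $T\ge T_0$. The following hold for either cost criterion.
\begin{enumerate}
\item[(a)] A cost of $o(K^2(1+\ln G)/G)$ forces $\Pe\to1$.
\item[(b)] For fixed $\epsilon\in(0,1)$, the minimum cost is $O(K\ln K)$ if and only if $T=\Omega(K)$ and $M=\Omega(K)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (a), apply Theorem~\ref{thm:main} with each fixed $\epsilon=\epsilon_0<1$. In (b), sufficiency follows from the upper bound in~\eqref{eq:main}. Conversely, a cost of $O(K\ln K)$ gives $G/\ln(G/\epsilon)=\Omega(K/\ln K)$. This first implies $\ln G\sim\ln K$, and then $G=\Omega(K)$.
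\end{IEEEproof}

The necessary growth of $T$ and $M$ obtained in~\cite{za} for part (b) was $K/\ln K$.

Some assumption on the delays is needed in Theorem~\ref{thm:main}. Take $F(t)=p\min\{t,1\}^a$ for $t\ge0$, with $0<a<1/2$, and let $T=1$ and $M=K$. Then~\eqref{eq:goc} with $K$ groups gives a budget of $O(K^{1+2a}\ln K)=o(K^2)$.

\subsection{The constant in the nonarrival regime}

For fixed $\epsilon$, the lower bound on $\Nstar$ in the next theorem follows from~\cite[Lemma~2]{za}. We show that it is attained, and treat the expected cost and varying error targets as well.

\begin{theorem}[The constant for one interval per transmitter]
\label{thm:floor}
Let $K\le M\le\infty$, $T/K\to\infty$, and $\epsilon\le\epsilon_0$. For every $F$ in the model,
\[
\Nstar\sim2\Bstar\sim\frac{K\ln(K/\epsilon)}{-\ln(1-p)}.
\]
\end{theorem}
\begin{IEEEproof}
Put $L=\ln(K/\epsilon)$ and $\alpha=-\ln(1-p)$, and fix $\delta\in(0,1)$.

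Suppose $\E\sum_in_i\le(1-\delta)KL/\alpha$. By Markov's inequality, the expected number of transmitters with $n_i\le(1-\delta^2)L/\alpha$ is at least $\delta K/2$. By independence, there are at least $\delta K/4$ of them with probability tending to one. Reveal both release sequences of every transmitter, and label every arrival by its transmitter. Transmitter $i$ has an empty record with probability at least $(1-p)^{n_i}$ under either input. The overlaps therefore sum to at least $(\delta/4)\epsilon e^{\delta^2L}$. Lemma~\ref{lem:erasure} and~\eqref{eq:costs} give both lower bounds.

For achievability, give each transmitter its own interval of width $T/K$, and put $h_0=F(T/K)\to p$. Transmitter $i$ releases $NW_i$ particles at the start of its interval, where $N=\lceil(1+\delta)L/\alpha\rceil$. The binary relative entropy $d(\eta\Vert p)$ tends to $\alpha$ as $\eta\to0$. Fix $\eta\in(0,p)$ with $(1+\delta)d(\eta\Vert p)>\alpha$, and decide $W_i=1$ if interval $i$ contains more than $\eta N$ arrivals.

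By the Chernoff bound, a one is missed with probability at most $e^{-Nd(\eta\Vert h_0)}=o(e^{-L})$. Arrivals from earlier transmitters have mean at most $N(p-h_0)$, so a zero is misread with probability at most $[e(p-h_0)/\eta]^{\eta N}=o(e^{-L})$. A union bound gives $\Pe=o(\epsilon)$, with budget $KN$ and expected cost $KN/2$. Let $\delta\to0$.
\end{IEEEproof}

\subsection{Polynomial resource growth}

Let $T=K^b$ and $M=\lceil K^m\rceil$ with $b,m\ge0$, where $m=\infty$ stands for all arrival times. Put $d=\min\{b,m,1\}$. Table~\ref{tab:summary} lists the consequences of Theorems~\ref{thm:many}, \ref{thm:main}, and~\ref{thm:floor} in three regimes.

\begin{table}[!ht]
\centering
\caption{Minimum budget at a fixed error target. The first row assumes a bounded delay density.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Regime & Order bounds in~\cite[Thm.~3]{za} & This paper\\
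\midrule
$0<d<1$ & $\Omega(K^{2-d})$, $O(K^{2-d}\ln K)$ & $\Theta(K^{2-d}\ln K)$\\[1mm]
$0<m<\min\{b,1\}$ & $\Omega(K^{2-m})$, $O(K^{2-m}\ln K)$ & $\sim4m(1-p)p^{-1}K^{2-m}\ln K$\\[1mm]
$m\ge1$, $b>1$ & $\Theta(K\ln K)$ & $\sim K\ln K/[-\ln(1-p)]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Numerical comparison}
\label{sec:numerical}

The diffusion example in~\cite[Sec.~VI]{za} has $F(t)=\frac12\operatorname{erfc}(\sqrt{0.01/t})$, with $t$ in seconds. For $K=64$, $\epsilon=0.1$, and one counting interval, that paper reports simultaneous-OOK budgets of $257{,}856$ at $T=0.01$ and $61{,}504$ at $T=0.05$.

The right side of~\eqref{eq:one} is about $2.60\times10^5$ and $6.19\times10^4$ at these two durations. Both values are within one percent of the reported budgets. Theorem~\ref{thm:one} shows that, with one interval, no release rule improves on simultaneous OOK by a fixed factor as $K\to\infty$. It does not certify optimality at $K=64$.

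\section{Conclusion}

For a bounded delay density, a duration bounded below, and an error target bounded away from one, exact counting costs $\Theta(K^2\ln(G/\epsilon)/G)$ particles. This holds for both cost criteria and both observation models. GOC is therefore optimal up to a constant factor, including its logarithm.

The leading constants are determined in the regimes of Theorems~\ref{thm:one}, \ref{thm:many}, and~\ref{thm:floor}. They remain open elsewhere, notably when all arrival times are observed and $T=O(K)$. In the regime of Theorem~\ref{thm:many}(b) without the condition $M\ln(M/\epsilon)=o(K)$, the expected cost is determined only within a factor of two.

\end{document}
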